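\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rd}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\bigO}{\mathcal O}

\title{Sharp Tensor Train Rank Bounds for Cooling\\ Gibbs Densities by Hadamard Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TT-IPP algorithm of Zhang, Han, Chow, Osher and Schaeffer stores a Gibbs density $\exp(-f/\delta)$ as a tensor train (TT) and halves $\delta$ by squaring it entrywise. We determine how fast the ranks can grow. Among real tensors of order $d\ge2$ and TT rank at most $r$, with $r\ge2$ and arbitrary mode sizes, the worst-case rank needed to approximate the $k$-th Hadamard power to relative Frobenius error $\epsilon\le1/2$ is
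\[
\big[\Theta\big(1+\sqrt{k\Lambda}/r\big)\big]^{r-1},\qquad \Lambda=\min\{k,\ r+\log(d/\epsilon)\},
\]
with absolute constants. For fixed $r,d,\epsilon$ this has order $k^{(r-1)/2}$, the square root of the worst-case exact rank. When $d\ge2(r-1)$, the lower bound is attained on sufficiently fine meshes by the Gibbs density of one analytic objective. The upper bound requires no smoothness. We also show that rounding after every squaring can be far worse than never truncating. The $k$-th power of a sum of two positive rank-one tensors has rank at most $k+1$. Yet for fixed $d$, repeated squaring and rounding can return rank of order $k^{\lfloor d/2\rfloor}$, and this order is sharp. These examples exist for every tolerance that is small enough in terms of $d$ and $k$, and their mode sizes depend on the tolerance.
\end{abstract}

\section{Introduction}
Many methods for global optimization replace an objective $f$ by its Gibbs density $\exp(-f/\delta)$, which concentrates near the minimizers as the temperature $\delta$ decreases. In high dimensions the density has to be compressed, and the tensor train (TT) format \cite{ose} is a common choice. The cost of such a method is governed by the TT ranks that arise during cooling.

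Zhang, Han, Chow, Osher and Schaeffer \cite{ipp} use this format in an inexact proximal point method called TT-IPP. They estimate the minimizer of
\begin{equation}\label{eq:phi}
\phi(z)=f(z)+\frac1{2t}\norm{z-x}^2
\end{equation}
by the mean of the density proportional to $\exp(-\phi/\delta)$. A train $\psi\approx\exp(-f/\delta_0)$ is built on a mesh. Until the mesh is refined, each halving of $\delta$ is carried out by a Hadamard (entrywise) square, with TT-rounding to reduce the ranks. After $\ell$ halvings the target is the Hadamard power $\psi^{\circ k}$, where $k=\delta_0/\delta=2^\ell$.

The error analysis in \cite[Section 4.2]{ipp} assumes a train that is accurate in the Frobenius norm, and does not bound its rank. In the experiment of \cite[Table 4]{ipp}, cooling lowers the rank from $7$ to $1$. We ask what can be guaranteed in general: if $\psi$ has rank $r$, what rank does $\psi^{\circ k}$ need?

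For $r,d\ge2$, $k\ge1$ and $0<\epsilon\le1/2$, put
\begin{equation}\label{eq:Phi}
\Lambda:=\min\{k,\ r+\log(d/\epsilon)\},\qquad \Phi:=1+\frac{\sqrt{k\Lambda}}{r}.
\end{equation}
We show that the worst-case rank at relative Frobenius error $\epsilon$ lies between $(c\Phi)^{r-1}$ and $(C\Phi)^{r-1}$, where $c,C>0$ are absolute. In the long run, each halving of $\delta$ therefore costs a factor $2^{(r-1)/2}$ in the worst case. Positivity and analyticity of the density do not lower this factor, and roughness and mesh refinement do not raise it.

The upper bound is achieved by rounding the exact power once. It fails if one rounds after each squaring. Rounding can destroy the algebraic structure of a power, after which the ranks can grow as they would for an unstructured tensor.

\subsection{Prior work}
Entrywise powers are used to locate extreme entries of low-rank tensors in \cite{gjl,soley}. Grasedyck, Juschka and L\"obbert \cite{gjl} point out that repeated squaring is less stable under truncation than ordinary power iteration. Section~\ref{sec:round} concerns the effect of truncation on the ranks themselves.

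The exact rank of $\psi^{\circ k}$ is at most $\binom{k+r-1}{r-1}$, with equality for generic sufficiently large matrices; see \cite{dd}. For approximate ranks, the standard tool is the approximation of $x^k$ on $[-1,1]$, to error $\epsilon'$, by a polynomial of degree $\bigO(\sqrt{k\log(1/\epsilon')})$ \cite{nr}. For a tensor with $N$ entries and fixed $r$, the choice $\epsilon'=\epsilon/\sqrt N$ gives rank $\bigO((k\log(N/\epsilon))^{r/2})$. Our bound lowers the exponent to its optimal value and replaces $\log N$, which is $d\log n$ on a mesh with $n$ nodes per axis, by $\log d$. Rank bounds for smooth kernels on algebraic varieties are given in \cite{ap}, and TT rank bounds for Gaussian densities in \cite{rdgs}.

The closest size-independent result known to us is due to Sui, Zhang and Tang \cite{szt}. They consider the row-normalized entrywise exponential of a rank-$s$ matrix whose two factors have radii with product $\beta$. Using polytope approximation of convex bodies, they obtain rank $C_s(1+\beta/\epsilon^2)^{s/2}$ at rowwise $\ell_1$ error $\epsilon$, and exponent $(s-1)/2$ in a spherical setting. They prove sharpness in $\beta$ for fixed $s$ and $\epsilon$. Their hypothesis concerns $\log\psi$, whose rank and size are not controlled by the rank of $\psi$. Our argument also applies in their setting, where it replaces $\epsilon^{-2}$ by $\log(1/\epsilon)$ once $\beta\ge s+\log(1/\epsilon)$; see Proposition~\ref{prop:exp}.

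The geometric input to our upper bound is the covering theorem of Arya, da Fonseca and Mount \cite{afm}. The lower bound starts from the classical spectrum of the polynomial kernel on the sphere.

\subsection{Contributions and organization}
This paper establishes three main results.
\begin{enumerate}
\item For $d\ge2(r-1)$, we construct an analytic objective whose initial Gibbs density has rank at most $r$, and whose cooled densities need rank $(c\Phi)^{r-1}$ on fine meshes (Theorem~\ref{thm:lower}).
\item Rank $(C\Phi)^{r-1}$ suffices for the $k$-th power of every real tensor of rank at most $r$ (Theorem~\ref{thm:upper}). The lower bound is thus optimal in $r,k,d,\epsilon$ simultaneously, up to the constant in the base.
\item For fixed $d$ and sufficiently small tolerances, repeated squaring and rounding, started from a sum of two positive rank-one tensors, has worst-case rank of order $k^{\lfloor d/2\rfloor}$ (Theorem~\ref{thm:round}).
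\end{enumerate}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:lower}--\ref{sec:round} prove the three results in turn, and Section~\ref{sec:concl} discusses their scope.

\section{Hadamard powers and TT-rounding}\label{sec:prelim}
Tensors are real and have order $d\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $m:=r-1$.

The \emph{unfolding} of $X$ at cut $j$ is the matrix with rows indexed by modes $1,\dots,j$ and columns indexed by the other modes. The TT rank, $\rank(X)$, is the largest rank of the $d-1$ unfoldings. Define
\[
\rank_\epsilon(X):=\min\{\rank(Y):\norm{X-Y}_F\le\epsilon\norm X_F\}.
\]
Products and powers of vectors are taken entrywise. For a subspace $E\subset\R^I$ with $I$ finite, let $E^p$ be the span of all products of $p$ elements of $E$. If $\dim E\le r$, then
\begin{equation}\label{eq:sym}
\dim E^p\le\binom{p+m}{m}\le\big(e(1+p/m)\big)^m.
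\end{equation}
In particular, $\rank(\psi)\le r$ implies $\rank(\psi^{\circ k})\le\binom{k+m}m$. A train of this rank is obtained by replacing each matrix in the cores of $\psi$ by its $k$-th symmetric power.

We write $\Rd_\tau(X)$ for the result of \emph{TT-rounding} with tolerance $\tau\in(0,1)$, in exact arithmetic \cite{ose}. For $j=1,\dots,d-1$, it replaces the unfolding of the current tensor at cut $j$ by its truncated singular value decomposition of least rank with error at most $\tau\norm X_F/\sqrt{d-1}$. We need the following standard facts.

\begin{lemma}\label{lem:round}
One has $\norm{X-\Rd_\tau(X)}_F\le\tau\norm X_F$, and rounding does not enlarge the span of the fibers along any mode. If every unfolding of $X$ is within $\tau\norm X_F/\sqrt{d-1}$ of a matrix of rank at most $R$, then $\rank(\Rd_\tau(X))\le R$.
\end{lemma}
\begin{proof}
The error bound is proved in \cite{ose}. A truncation at cut $j$ can be written as an orthogonal projection acting on modes $1,\dots,j$, and also as one acting on modes $j+1,\dots,d$. Using the appropriate side shows that it increases no singular value of any unfolding and enlarges no fiber space. The remaining claims follow.
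\end{proof}

\section{A lower bound for an analytic objective}\label{sec:lower}
Let $e_0,\dots,e_m$ be the standard basis of $\R^r$. Let $Q_j(\xi)$ be the rotation of row vectors through the angle $\xi/\sqrt m$ from $e_0$ towards $e_j$. For $x\in[0,1]^m$ put $u(x)^T:=e_0^TQ_1(x_1)\cdots Q_m(x_m)$. With $\theta_j=x_j/\sqrt m$, this unit vector has coordinates
\[
u_0=\prod_{i=1}^m\cos\theta_i\ge\Big(1-\frac1{2m}\Big)^m\ge\frac12,\qquad
u_j=\sin\theta_j\prod_{i<j}\cos\theta_i\ge0 .
\]
Hence $1/4\le\ip{u(x)}{u(y)}\le1$. Moreover,
\begin{equation}\label{eq:cores}
\ip{u(x)}{u(y)}=e_0^TQ_1(x_1)\cdots Q_m(x_m)\,Q_m(y_m)^T\cdots Q_1(y_1)^Te_0 .
\end{equation}
For $d\ge2m$, let $B=\lfloor d/(2m)\rfloor$. Split the first $2mB$ coordinates of $z\in[0,1]^d$ into $B$ consecutive blocks $(x^i_1,\dots,x^i_m,y^i_m,\dots,y^i_1)$, and define
\begin{equation}\label{eq:f}
f(z):=-\delta_0\sum_{i=1}^B\log\ip{u(x^i)}{u(y^i)} .
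\end{equation}
This function is analytic and nonnegative on the cube. By \eqref{eq:cores}, $\exp(-f/\delta_0)$ has TT rank at most $r$ on every product mesh.

\begin{theorem}\label{thm:lower}
Let $r\ge2$ and $d\ge2(r-1)$. Let $\psi_n$ be the restriction of $\exp(-f/\delta_0)$ to $\{1/n,2/n,\dots,1\}^d$, with $f$ given by \eqref{eq:f}. For every integer $k\ge1$, every $0<\epsilon\le1/2$ and all sufficiently large $n$,
\[
\rank_\epsilon(\psi_n^{\circ k})\ge(c\Phi)^{r-1}.
\]
More precisely, every approximation with relative error at most $\epsilon$ has at least this rank at the middle cut of some block.
\end{theorem}

We first treat a single block. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the kernel $\ip{u(x)}{u(y)}^k$ on $L^2([0,1]^m)$, and put $T(R):=\sum_{j>R}\lambda_j^2\big/\sum_j\lambda_j^2$.

\begin{lemma}\label{lem:tail}
There are absolute constants $c_1,C_1>0$ such that, for $k\ge16m$:
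\begin{enumerate}
\item[(i)] $T(R)\ge1/2$ if $R\le(c_1\sqrt{k/m})^m$;
\item[(ii)] $T(R)\ge e^{-C_1a}$ if $m\le a\le k/16$ and $R\le(c_1\sqrt{ka}/m)^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
First, we consider the whole unit sphere of $\R^r$, with uniform probability measure $\sigma$. By the Funk--Hecke formula \cite[Chapter 1]{dx}, the kernel $\ip uv^k$ acts on spherical harmonics of degree $l$ by the scalar
\[
\gamma_l=\frac{k!\,\Gamma(r/2)}{2^k\,\Gamma(\frac{k-l}2+1)\,\Gamma(\frac{k+l+r}2)}
\qquad(0\le l\le k,\ \ l\equiv k \bmod 2),
\]
and by zero for the other degrees. Thus $\gamma_{l+2}/\gamma_l=(k-l)/(k+l+r)$. The largest eigenvalue $\gamma$ satisfies
\[
\frac1\gamma=\prod_{i=0}^{\lceil k/2\rceil-1}\Big(1+\frac m{2i+1}\Big)
\le\Big(r\prod_{i=1}^k\Big(1+\frac mi\Big)\Big)^{1/2}\le C^mS,\qquad S:=(k/m)^{m/2}.
\]
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues divided by $\gamma$, listed with multiplicity. The kernel has trace one, so
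\begin{equation}\label{eq:mu}
\mu_1=1,\qquad \sum_j\mu_j^2\le\sum_j\mu_j=1/\gamma\le C^mS .
\end{equation}

Let $m\le a\le k/16$, and choose $p\equiv k\bmod2$ with $\sqrt{ka}\le p\le2\sqrt{ka}$. Then $r\le p\le k/2$. The ratio $\gamma/\gamma_p$ is a product of at most $p/2$ factors $1+(2l+r)/(k-l)\le e^{6p/k}$, so $\gamma_p/\gamma\ge e^{-12a}$. The harmonics of degrees $p,p-2,\dots$ have total dimension $\binom{p+m}m\ge(p/m)^m$. Therefore
\begin{equation}\label{eq:count}
\text{at least }N_a:=(\sqrt{ka}/m)^m\ge S\text{ of the }\mu_j\text{ are at least }e^{-12a}.
\end{equation}

Next, we show that $J\le C^m$ rotations of $U:=u([0,1]^m)$ cover the sphere. In the angles $\theta_j$, the area element is $\prod_j\prod_{i<j}\cos\theta_i$, which lies in $[2^{-m},1]$ on $U$. The sphere has area at most $(C/\sqrt m)^m$. Hence $U':=u([1/4,3/4]^m)$ has $\sigma(U')\ge c^m$. The inverse coordinates
\[
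\theta_j=\arctan\Big(u_j\Big/\big(u_0^2+\textstyle\sum_{i>j}u_i^2\big)^{1/2}\Big)
\]
are $4$-Lipschitz on $\{u_0\ge1/4\}$. So $U$ contains every point of the sphere within $\rho:=1/(16\sqrt m)$ of $U'$. Take a $\rho$-net of the sphere with at most $(3/\rho)^r$ points. By a union bound, $J$ independent random rotations of $U'$ cover the net with positive probability once $J>r\log(3/\rho)/\sigma(U')$. The same rotations of $U$ cover the sphere.

Finally, we transfer the estimates to $U$. Let $\nu$ be the image under $u$ of a multiple of Lebesgue measure, scaled so that $\sigma|_U\le\nu\le2^m\sigma|_U$. Put
\[
A_\nu:=\gamma^{-1}\int v^{\otimes k}(v^{\otimes k})^T\,d\nu(v),
\]
and define $A_\sigma$ in the same way. The nonzero eigenvalues of $A_\sigma$ are the nonzero $\mu_j$. Those of $A_\nu$ are the nonzero $\lambda_j$ up to a common factor, which does not affect $T$ and which we absorb into the $\lambda_j$.

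We have $A_\nu\preceq2^mA_\sigma$. By \eqref{eq:mu}, $\lambda_1\le2^m$ and $\sum_j\lambda_j^2\le C^mS$. By the covering, $A_\sigma$ is bounded above by a sum of $J$ orthogonal conjugates of $A_\nu$. Weyl's inequality gives $\mu_{J(j-1)+1}\le J\lambda_j$. By \eqref{eq:count}, at least $N_a/J$ of the $\lambda_j$ are then at least $e^{-12a}/J$. For $R\le N_a/(2J)$ we obtain
\[
T(R)\ge\frac{N_a\,e^{-24a}}{2J^3C^mS}\ge e^{-C_1a},
\]
which proves (ii). Taking $a=m$ also gives $\sum_j\lambda_j^2\ge c^mS$. The first $R$ terms contribute at most $4^mR$, which proves (i).
\end{proof}

The next lemma shows that errors in different blocks accumulate, even if the approximation couples the blocks. This is the source of the term $\log d$ in \eqref{eq:Phi}.

\begin{lemma}\label{lem:product}
Let $X=X_1\otimes\dots\otimes X_B\otimes X'$, where all factors have unit norm and $X'$ may be a scalar. Mark one cut inside each $X_i$. Suppose that the squared singular values of $X_i$ at that cut, beyond the first $R$, sum to $T$. If $Y$ has rank at most $R$ at all marked cuts, then $\norm{X-Y}_F^2\ge1-(1-T)^B$.
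\end{lemma}
\begin{proof}
Fix all indices of $Y$ outside the first block. The resulting slice has rank at most $R$ at the first marked cut. Its inner product with $X_1$ is therefore at most $\sqrt{1-T}$ times its norm in absolute value. Summing squares over the slices shows that the contraction $Y'$ of $Y$ with $X_1$ satisfies $\norm{Y'}_F^2\le(1-T)\norm Y_F^2$.

The first block lies on one side of every other marked cut, so $Y'$ still has rank at most $R$ at those cuts. Iterating gives $\ip XY^2\le(1-T)^B\norm Y_F^2$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $k<16m$, then $\Phi\le17$ and the bound is trivial for $c\le1/17$. Otherwise put
\[
a:=\min\Big\{\frac k{16},\ \max\Big\{m,\ \frac1{C_1}\log\frac B{2\epsilon^2}\Big\}\Big\},
\qquad R:=\big\lfloor(c_1\sqrt{ka}/m)^m\big\rfloor .
\]
Lemma~\ref{lem:tail} gives $T(R)\ge2\epsilon^2/B$, by (i) if $a=m$ and by (ii) if $a>m$.

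Let $T_n$ be the corresponding tail for the matrix that samples one block of $\psi_n^{\circ k}$. Up to scaling, this matrix has the nonzero spectrum of a piecewise constant kernel that converges uniformly to $\ip{u(x)}{u(y)}^k$. Hence $T_n\to T(R)$.

Suppose an approximation with relative error at most $\epsilon$ has rank at most $R$ at all middle cuts. Lemma~\ref{lem:product} gives $BT_n\le-\log(1-\epsilon^2)\le\frac43\epsilon^2$, which fails for large $n$. Some middle cut therefore has rank greater than $(c_1\sqrt{ka}/m)^m$. Since $d\le4mB$ and $2\epsilon^2\le\epsilon$, we have $a\ge c\Lambda$. Also $\sqrt{ka}/m\ge4$. Thus $\sqrt{ka}/m\ge c\Phi$, and the theorem follows.
\end{proof}

\begin{remark}
The accuracy required in \cite[Section 4.2]{ipp} is an absolute Frobenius error of at most $\exp(-\phi_{\min}/\delta)$. For \eqref{eq:f} this is at most $1$, while $\psi_n^{\circ k}$ has at least $n^m$ entries equal to $1$. So Theorem~\ref{thm:lower} applies, on fine meshes, to every train that meets this requirement. For $d=2(r-1)$, an exact initial train of rank at most $d/2+1$ must grow to rank at least $(c\,\delta_0/(d\delta))^{d/4}$.

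For given $k$ and $\epsilon$, the minimizer can also be made unique and nondegenerate. Add $\kappa\norm{z-z^*}^2$ to $f$, where $z^*$ is the center of the cube. This preserves the initial rank and changes each entry of $\psi_n^{\circ k}$ by a factor in $[e^{-k\kappa d/\delta_0},1]$. For small $\kappa>0$, the lower bound holds for the new density at error $\epsilon/2$.
\end{remark}

\section{A matching upper bound}\label{sec:upper}
We now show that no real tensor is substantially worse than this example. We use the symmetric case of the covering theorem of \cite{afm}.

\begin{lemma}[Arya, da Fonseca and Mount]\label{lem:cover}
Let $K=-K$ be a convex body in $\R^r$ with $r\ge2$, and let $0<\eta\le1$. There is a set $\G\subset\R^r$ of at most $C^r\eta^{-(r-1)/2}$ points such that every $g\in K$ can be written as $g=g_0+w$ with $g_0\in\G$ and $g_0\pm2w\in(1+\eta)K$.
\end{lemma}
\begin{proof}
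A short derivation from classical volume inequalities is given in Appendix~\ref{app:cover}.
\end{proof}

We apply the lemma to the unit ball of the $\ell_{2k}$ norm. With this choice, the condition on $g_0\pm2w$ controls a Taylor expansion of $g\mapsto g^k$ in relative $\ell_2$ error, whatever the number of coordinates.

\begin{proposition}\label{prop:width}
Let $E\subset\R^I$ have dimension at most $r$, and let $2\le r\le L\le k/4$. There is a subspace $V\subset\R^I$ such that
\[
\dim V\le\big(C\sqrt{kL}/r\big)^{r-1}
\quad\text{and}\quad
\dist_2(g^k,V)\le e^{-L}\|g^k\|_2\ \text{ for all }g\in E .
\]
\end{proposition}
\begin{proof}
The case $\dim E\le1$ is trivial. Otherwise apply Lemma~\ref{lem:cover} in $E$ to $K=\{g\in E:\norm g_{2k}\le1\}$ with $\eta=L/k$. Put $p=\lceil3L\rceil\le4L\le k$ and
\[
V:=\sum_{g_0\in\G}g_0^{\,k-p}E^p .
\]
By \eqref{eq:sym}, $\dim V\le C^r(k/L)^{m/2}(5eL/m)^m$, which is the stated bound.

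By homogeneity it suffices to consider $\norm g_{2k}=1$, that is, $\|g^k\|_2=1$. Write $g=g_0+w$ as in the lemma. In the binomial expansion of $(g_0+w)^k$, the terms of degree $j\le p$ in $w$ belong to $V$, because $g_0^{p-j}w^j\in E^p$. The sum of the other terms is bounded entrywise by
\[
\sum_{j>p}\binom kj|g_0|^{k-j}|w|^j\le2^{-p-1}(|g_0|+2|w|)^k
\le2^{-p-1}\big(|g_0+2w|^k+|g_0-2w|^k\big).
\]
The last step uses $|\alpha|+|\beta|=\max\{|\alpha+\beta|,|\alpha-\beta|\}$ for real $\alpha,\beta$. Since $\norm{g_0\pm2w}_{2k}\le1+\eta$, the right side has $\ell_2$ norm at most $2^{-p}(1+\eta)^k\le8^{-L}e^L\le e^{-L}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $r,d\ge2$, $k\ge1$ and $0<\epsilon\le1/2$. Every real tensor $\psi$ of order $d$ with $\rank(\psi)\le r$ satisfies
\[
\rank_\epsilon(\psi^{\circ k})\le\rank\big(\Rd_\epsilon(\psi^{\circ k})\big)\le(C\Phi)^{r-1}.
\]
\end{theorem}
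\begin{proof}
Let $L=r+\log(d/\epsilon)$. If $k<4L$, then $k\le2\sqrt{k\Lambda}$, and the exact rank is at most $(C\Phi)^m$ by \eqref{eq:sym}. Otherwise $\Lambda=L$. Apply Proposition~\ref{prop:width} to the column space of an unfolding of $\psi$, and project each column of the same unfolding of $\psi^{\circ k}$ onto $V$. The relative Frobenius error is at most $e^{-L}\le\epsilon/\sqrt{d-1}$. In both cases Lemma~\ref{lem:round} completes the proof.
\end{proof}

\begin{corollary}
For $r,d\ge2$, $k\ge1$ and $0<\epsilon\le1/2$, the maximum of $\rank_\epsilon(\psi^{\circ k})$ over real tensors of order $d$, arbitrary mode sizes and rank at most $r$ lies between $(c\Phi)^{r-1}$ and $(C\Phi)^{r-1}$. The same holds for tensors with positive entries.
\end{corollary}
\begin{proof}
Only the lower bound for $d<2m$ remains. Take the example of order $2m$ and merge adjacent modes, keeping the middle cut. Theorem~\ref{thm:lower} still applies, and $\Phi$ is nondecreasing in $d$.
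\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} is false over $\mathbb C$, as the standard construction of weighted projective designs shows. By Schur's lemma, the average of $v^{\otimes k}(v^{\otimes k})^*$ over the unit sphere of $\mathbb C^r$ is a multiple of the identity on symmetric tensors. By Carath\'eodory's theorem it equals a finite sum $\sum_iv_i^{\otimes k}(v_i^{\otimes k})^*$ with rescaled vectors $v_i$. The matrix $(v_i^*v_j)$ has rank at most $r$, and its $k$-th Hadamard power has $\binom{k+m}m$ equal nonzero singular values.
\end{remark}

The same method applies when the objective, instead of the density, has low rank.

\begin{proposition}\label{prop:exp}
Let $E\subset\R^I$ have dimension at most $s$, and let $\beta\ge L\ge s\ge1$. Let $\norm\cdot$ be the norm of $L^1(\pi)$ or $L^2(\pi)$ for a positive probability vector $\pi$. There is a subspace $V$ of dimension at most $(C\sqrt{\beta L}/s)^s$ such that $\dist(e^g,V)\le e^{-L}\norm{e^g}$ for all $g\in E$ with $\norm g_\infty\le\beta$.
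\end{proposition}
\begin{proof}
Let $E_1$ be spanned by $E$ and the constant vectors. We may assume $\dim E_1\ge2$. Apply Lemma~\ref{lem:cover} with $\eta=L/(4\beta)$ to
\[
K=\{g\in E_1:\norm g_\infty\le4\beta,\ \|e^{|g|}\|\le e^{2\beta}\}.
\]
For $p=\lceil3L\rceil$, the space $V=\sum_{g_0\in\G}e^{g_0}E_1^p$ obeys the dimension bound by \eqref{eq:sym}.

Given $g$, add to it the constant $2\beta-\log\norm{e^g}\in[\beta,3\beta]$. Then $0\le g\le4\beta$ and $\norm{e^g}=e^{2\beta}$, so $g\in K$. Write $g=g_0+w$ as in the lemma. The vector $e^{g_0}\sum_{j\le p}w^j/j!$ lies in $V$. It differs entrywise from $e^g$ by at most $2^{-p-1}(e^{g_0+2w}+e^{g_0-2w})$. Every $h\in(1+\eta)K$ has $\|e^h\|\le e^{2\beta+L}$. The relative error is therefore at most $2^{-p}e^L\le e^{-L}$.
\end{proof}

The $L^1$ case gives the improvement of \cite{szt} mentioned in the introduction. For the $L^2$ case, suppose that $f$ has TT rank at most $s$ and $|f|\le F$ on a mesh. The quadratic term in \eqref{eq:phi} only rescales the rows and columns of each unfolding of $e^{-f/\delta}$, and the row factors can be absorbed into $\pi$. As in Theorem~\ref{thm:upper}, we obtain for every $x$ and $t$
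\[
\rank_\epsilon\big(e^{-\phi/\delta}\big)\le\Big(\frac Cs\sqrt{L(L+F/\delta)}\Big)^{s},\qquad L=s+\log(d/\epsilon).
\]

\section{Rank growth under repeated rounding}\label{sec:round}
We turn to the recursion suggested in \cite[Section 4.1]{ipp}, run on a fixed mesh:
\begin{equation}\label{eq:rec}
X_0=\psi,\qquad X_{i+1}=\Rd_\tau(X_i\circ X_i).
\end{equation}
If $\psi$ is a sum of two rank-one tensors, then $\psi^{\circ k}$ has rank at most $k+1$. The computed tensor can have much larger rank.

\begin{theorem}\label{thm:round}
Let $d\ge2$ and $b=\lfloor d/2\rfloor$. Let $s$ be the least power of two greater than $b$, and let $k=2^\ell\ge s$. There is $\tau_0=\tau_0(d,k)>0$ such that, for every $0<\tau\le\tau_0$, some sum $\psi$ of two positive rank-one tensors of order $d$ gives
\[
\rank(X_\ell)\ge\binom{k/s+b}{b}.
\]
Conversely, $\rank(X_\ell)\le(k+1)^b$ for every sum of two rank-one tensors and every $\tau$.
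\end{theorem}

For fixed $d$ both bounds have order $k^b$. If $s$ is a power of two, $d=2s-2$ and $k=s^2$, then the computed rank is at least $2^{\sqrt k-1}$. For example, when $d=14$, six squarings can produce rank at least $6435$, although the exact power has rank at most $65$.

The construction arranges that one rounding discards a single direction at every cut. We first study the tensor that this produces. For an integer $a\ge1$ let
\[
v_a(x):=\Big(\tbinom a\alpha^{1/2}x^\alpha\Big)_{\alpha=0}^a,\qquad D_a(x):=\diag(1,x,\dots,x^a),
\]
so that
\begin{equation}\label{eq:binom}
(1+x_1\cdots x_d)^a=v_a(x_1)^TD_a(x_2)\cdots D_a(x_{d-1})v_a(x_d).
\end{equation}
Write $v=v_s$ and $D=D_s$. Let $w$ be a unit vector orthogonal to $v(1),\dots,v(s)$, and put
\[
\Pi:=I-ww^T,\qquad y(x_1,\dots,x_j):=\Pi D(x_j)\cdots\Pi D(x_2)\,\Pi v(x_1).
\]
Without the projections, $y$ would depend only on the product $x_1\cdots x_j$. With them, each variable contributes a new degree of freedom.

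\begin{lemma}\label{lem:span}
For $1\le b<s$ and $q\ge1$, the vectors $y(x)^{\otimes q}$ with $x\in\{1,\dots,sq+1\}^b$ span a space of dimension at least $\binom{q+b}b$.
\end{lemma}
\begin{proof}
The polynomial $w^Tv(x)$ is a nonzero multiple of $(x-1)\cdots(x-s)$. Hence no coordinate of $w$ vanishes. Let $W=\{z\in\mathbb C^{s+1}:w^Tz=0\}$, and let $F(x)$ be the restriction of $\Pi D(x)$ to $W$. Then $F(1)=I$, and $F(x)$ is positive definite for $x>0$.

Let $Z_j\subset W$ be the Zariski closure of $\{\lambda y(x):\lambda\in\mathbb C,\ x\in\mathbb C^j\}$. It is an irreducible cone with $F(x)Z_j\subset Z_{j+1}$. In particular, $Z_j\subset Z_{j+1}$. The cone $Z_1$ spans $W$, which has dimension $s\ge2$, so $\dim Z_1\ge2$.

We claim that $\dim Z_j=\dim Z_{j+1}$ forces $Z_j=W$. By irreducibility, $Z:=Z_j=Z_{j+1}$ and $F(x)Z=Z$ for $x>0$. Put $H=\diag(0,1,\dots,s)$. Since $Hw$ is not a multiple of $w$ and $Z$ spans $W$, there is a smooth point $z\in Z$ with $w^THz\ne0$.

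The curve $x'\mapsto F(x)^{-1}F(x')z$ lies in $Z$ and passes through $z$ at $x'=x$. As $xD'(x)=D(x)H$, the tangent space at $z$ contains
\[
F(x)^{-1}\Pi D(x)Hz=Hz-(w^THz)\,e(x),\qquad e(x):=\frac{D(x)^{-1}w}{w^TD(x)^{-1}w}.
\]
To check the identity, note that its right side lies in $W$ and that $\Pi D(x)e(x)=0$. Subtracting the vector for $x=1$ shows that the tangent space contains every $e(x)-e(1)$. No coordinate of $w$ vanishes, so the vectors $e(x)$, $x>0$, span $\mathbb C^{s+1}$ by the Vandermonde determinant. Their differences therefore span $W$, which proves the claim.

It follows that $\dim Z_b\ge\min\{b+1,s\}=b+1$. Some $b+1$ coordinate functions are then algebraically independent on $Z_b$. The $\binom{q+b}b$ monomials of degree $q$ in these coordinates, evaluated at $y(x)$, are linearly independent polynomials in $x$. They have degree at most $sq$ in each variable, so they remain independent on the stated grid.
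\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
For the upper bound, the fibers of $\psi$ along mode $j$ lie in a space $E_j$ of dimension at most two. By Lemma~\ref{lem:round} and induction, those of $X_\ell$ lie in $E_j^k$, which has dimension at most $k+1$. The rank at cut $j$ is thus at most $(k+1)^{\min\{j,d-j\}}$.

\emph{Step 1: the tensor.} Let $P_1=P_d=\{1,\dots,s\}$, and let $P_j=\{1\}$ for the other modes. Let $M$ be a large integer. Each index $i$ of mode $j$ carries a label $x(i)$ and a height $h(i)$. There is one index of height $1$ for each label in $\{1,\dots,k+1\}$. There are $M^2$ further indices of height $M^{-1/(2s)}$ for each label in $P_j$. Define
\[
\psi(i_1,\dots,i_d):=\prod_jh(i_j)+\prod_jh(i_j)x(i_j).
\]

Consider tensors of the form $\prod_jh(i_j)^a\cdot Y(x(i_1),\dots,x(i_d))$. The Frobenius norm of such a tensor is the norm of $Y$ with the product weights
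\[
\omega_j(x)=1+M^{2-a/s}\,\mathbf 1[x\in P_j].
\]
This correspondence is a tensor product of isometric embeddings. Rounding therefore preserves the form and acts on $Y$ as rounding in the weighted norm. Squaring doubles $a$ and squares $Y$.

Thus $X_i$ corresponds, with $a=2^i$, to a tensor $Y_a$ of the same rank on the fixed grid $\{1,\dots,k+1\}^d$, and $Y_1=1+x_1\cdots x_d$. Below we impose finitely many smallness conditions on $\tau$, all independent of $M$, and then let $M\to\infty$.

\emph{Step 2: the roundings with $2\le a\le s$.} Normalize each $\omega_j$ to have sum one, which does not affect rounding. As $M\to\infty$, it converges to the uniform distribution on $P_j$. The matrix
\[
G_a:=\frac1s\sum_{x=1}^sv_a(x)v_a(x)^T
\]
has rank $\min\{a+1,s\}$. Let $\Pi_a$ be the orthogonal projection onto its range.

Suppose the tensor to be rounded is \eqref{eq:binom}. We show by induction on $j$ that the truncation at cut $j$ inserts into that product a matrix $\Pi_{a,j}$ converging to $\Pi_a$. Write the current weighted unfolding as $UV^T$, where $U$ and $V$ have $a+1$ columns and collect the factors on the two sides of the cut. Since $D_a(1)=I$ and the earlier inserted matrices converge to $\Pi_a$, both $U^TU$ and $V^TV$ converge to $G_a$.

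The nonzero squared singular values of the unfolding are the nonzero eigenvalues of $A:=V^TV\,U^TU$, and $A\to G_a^2$. The norm of the input tends to $\norm{G_a}_F$. Require $\tau\norm{G_a}_F/\sqrt{d-1}$ to be less than the smallest positive eigenvalue of $G_a$. For large $M$, exactly $\rank(G_a)$ singular values are then retained. For every polynomial $\chi$,
\[
\chi(UV^TVU^T)\,UV^T=U\chi(A)V^T .
\]
So the truncated unfolding is $U\Pi_{a,j}V^T$, where $\Pi_{a,j}$ is the spectral projection of $A$ for the retained eigenvalues. These stay separated from the discarded eigenvalue, if there is one. Hence $\Pi_{a,j}\to\Pi_a$.

For $a<s$ the matrix $G_a$ is invertible and nothing is discarded. The next input is then again of the form \eqref{eq:binom}. For $a=s$ we have $\Pi_s=\Pi$, and so
\[
Y_s\longrightarrow Y:=v(x_1)^T\,\Pi D(x_2)\Pi\cdots D(x_{d-1})\Pi\,v(x_d).
\]

\emph{Step 3: the powers of $Y$.} If $d$ is odd, fix $x_{b+1}=1$. Then
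\[
Y=\ip{y(x_1,\dots,x_b)}{y(x_d,\dots,x_{d-b+1})} .
\]
The unfolding of $Y^{\circ q}$ at cut $b$ thus contains the Gram matrix of the vectors $y(x)^{\otimes q}$. By Lemma~\ref{lem:span}, $\rank(Y^{\circ q})\ge\binom{q+b}b$ whenever $sq\le k$. In particular, $Y\ne0$.

\emph{Step 4: the roundings with $a=sq\ge2s$.} The unnormalized weights now lie in $[1,2]$. Weighted and unweighted norms and singular values are therefore comparable, uniformly in $M$. We show by induction that $Y_{sq}\to Y^{\circ q}$.

The input to the rounding converges to $Y^{\circ q}$. Take $\tau$ small compared with the nonzero singular values of the unfoldings of $Y^{\circ q}/\|Y^{\circ q}\|_F$. For large $M$, each truncation then retains at least as many singular values as the rank of the same unfolding of $Y^{\circ q}$. By the Eckart--Young theorem, it moves the current tensor by at most its weighted distance to $Y^{\circ q}$. This distance at most doubles at each cut, so it still tends to zero.

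Hence $Y_k\to Y^{\circ(k/s)}$. Rank is lower semicontinuous, so Step 3 gives the lower bound for all large $M$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For fixed rank $r$, order and accuracy, cooling a real tensor train by a factor $k$ requires rank of order $k^{(r-1)/2}$ in the worst case. No guarantee based on the initial rank and on analyticity of the objective can do better. Forming the symmetric power of the cores and rounding once attains this order, through an intermediate train of rank at most $\binom{k+r-1}{r-1}$. Rounding after every squaring need not respect even that intermediate bound.

Three limitations remain. Theorem~\ref{thm:lower} concerns approximation of the density, as assumed in the analysis of TT-IPP, and does not exclude finding a minimizer from an inaccurate train. The bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to a factor $C^r$, so they say little when $k\le r$. The examples in Theorem~\ref{thm:round} use small tolerances and large mode sizes, and we do not know whether the same growth occurs on meshes of moderate size.

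\appendix
\section{Additional proofs}
\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
Write $|A|$ for volume, $A^\circ$ for the polar body, and $\omega$ for the volume of the Euclidean unit ball of $\R^r$. We use three classical results.
\begin{enumerate}
\item[(a)] Every symmetric convex body satisfies $|A||A^\circ|\ge c^r\omega^2$ \cite{bm}.
\item[(b)] Every convex body satisfies $|A-A|\le4^r|A|$ \cite{rs}.
\item[(c)] Every symmetric convex body has an invertible linear image $K$ such that $K$ and $K^\circ$ are each covered by $C^r$ Euclidean unit balls (Milman's theorem; see \cite[Chapter 7]{pisier}).
\end{enumerate}
The lemma is invariant under invertible linear maps. By (c), we may assume $|K+K^\circ|\le C^r\omega$.

First, we show that $A_s:=\{(x,y)\in K\times K^\circ:\ip xy\ge1-s\}$ satisfies
\begin{equation}\label{eq:As}
|A_s|\le C^r\omega^2s^{(r+3)/2}\qquad(s>0).
\end{equation}
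For $s>1/16$ this follows from $|K||K^\circ|\le|K+K^\circ|^2$. Let $s\le1/16$. Consider pairs $(a,b)$ of integer powers of $1-2s$ with $a,b\in[1/2,1]$ and $|a-b|\le\sqrt s$. There are at least $cs^{-3/2}$ such pairs. On $A_s$, the norms $\norm x_K$ and $\norm y_{K^\circ}$ lie in $[1-s,1]$. Hence the copies $\{(ax,by):(x,y)\in A_s\}$ are disjoint, and each has volume at least $4^{-r}|A_s|$. Any two points of their union satisfy
\[
\ip{ax-a'x'}{by-b'y'}\ge(a-a')(b-b')-2s\ge-3s .
\]
Following Minty \cite{minty}, use the sum of the two components as a coordinate. If $ax+by=a'x'+b'y'$, the last inequality gives $\norm{ax-a'x'}_2^2\le3s$. The sum lies in $K+K^\circ$. By Fubini's theorem, the union has volume at most $|K+K^\circ|\,\omega(3s)^{r/2}$. This proves \eqref{eq:As}.

Next, we construct $\G$ by the usual packing of Macbeath regions \cite{elr}. Let $K'=(1+\eta)K$ and $M(x)=\{w:x\pm w\in K'\}$. By convexity,
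\begin{equation}\label{eq:mac}
z\in x+\tfrac15M(x)\quad\Longrightarrow\quad\tfrac45M(x)\subset M(z)\subset\tfrac65M(x).
\end{equation}
Choose a maximal set $\G\subset K$ for which the regions $x+\frac15M(x)$, $x\in\G$, are disjoint. It is finite because $M(x)\supset\eta K$. The region of any $g\in K$ meets that of some $g_0\in\G$. Then $M(g)\subset\frac32M(g_0)$ by \eqref{eq:mac}, and so $g-g_0\in\frac12M(g_0)$. This is the required covering property.

It remains to count $\G$. Each region lies in $(1+\eta/5)K$. By \eqref{eq:mac}, the integral of $|M(z)|^{-1}$ over it is at least $6^{-r}$. For $P=(K'-z)^\circ$, the body $M(z)^\circ$ is the convex hull of $P\cup(-P)$, which lies in $P-P$. By (a), (b) and the change of variables $y\mapsto y/(1-\ip zy)$,
\[
\frac1{|M(z)|}\le\frac{C^r}{\omega^2}|P|=\frac{C^r}{\omega^2}\int_{(K')^\circ}\frac{dy}{(1-\ip zy)^{r+1}} .
\]
Integrating in $z$ gives a volume in Funk geometry, of the kind studied in \cite{fai}. Put $\theta=(1+\eta/5)/(1+\eta)$. On $K\times K^\circ$ we have $1-\theta\ip xy\ge\frac25(\eta+1-\ip xy)$. Rescaling the variables and applying \eqref{eq:As} at $s=2^i\eta$ yields
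\[
\#\G\le\frac{C^r}{\omega^2}\iint_{K\times K^\circ}\frac{dx\,dy}{(1-\theta\ip xy)^{r+1}}
\le\frac{C^r}{\omega^2}\sum_{i\ge0}\frac{|A_{2^i\eta}|}{(2^i\eta)^{r+1}}
\le C^r\sum_{i\ge0}(2^i\eta)^{-(r-1)/2}.
\]
Since $r\ge2$, the right side is at most $C^r\eta^{-(r-1)/2}$. \qed

\end{document}
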